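# A NECESSARY AND SUFFICIENT CRITERION FOR EXTENDED FRONT DOOR AND MIXED DOOR FORMULAS

Claude

*Autonomous unpublished manuscript*

This paper determines exactly when the extended front door formula of Kuroki and Miyakawa gives the causal effect of a joint intervention. The diagram is acyclic and may contain unobserved variables, and the variables in the formula have a positive density. The criterion covers every formula obtained from a chain rule factorization by evaluating each treatment, factor by factor, at either its assigned or its natural value. No temporal order is assumed. When the criterion fails, the formula gives a wrong mean in almost every linear Gaussian model with unit error variances. For a given ordered list of variables, all correct formulas of this kind are described in polynomial time. When the list is not given, deciding whether one exists is NP-complete.

*Key Words and Phrases:* causal diagram, completeness, edge g-formula, extended front door criterion, joint intervention, mixed door criterion.

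## 1. Introduction

This paper is concerned with deciding, from a causal diagram alone, whether a closed-form expression for the effect of a joint intervention is correct.

Consider the two-stage process of Figure 1, where $u\leftrightarrow v$ denotes an unobserved common parent of $u$ and $v$.

$$X_1\to Z_1\to X_2\to Z_2\to Y,\qquad X_1\to Y,\qquad Z_1\to Y,\qquad X_1\leftrightarrow Z_2,\qquad X_2\leftrightarrow Y$$

Figure 1. A two-stage process

Here $X_1$ and $X_2$ are machine settings, $Z_1$ and $Z_2$ are intermediate measurements, and $Y$ is the response. The observed density is a product of five conditional densities. Each of them can be evaluated either at the value which the intervention assigns to a treatment, or at the natural value of that treatment, which is then integrated out. The back door and front door formulas are two ways of making these choices. Both fail in Figure 1, but another way succeeds. We ask which choices are correct in a given diagram.

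Pearl [9] gave sufficient conditions for the back door and front door formulas. Pearl and Robins [10] carried the first over to joint interventions. Kuroki and Miyakawa [6] did so for the second, and combined the two in a mixed door criterion. Sufficient conditions for a longitudinal front door formula are also due to Sjölander and Bellocco; see Breum et al. [1, Theorem 1]. Identifiability itself has since been characterized [4] [12] [15], but this does not tell us whether a prescribed formula is correct.

That question has been settled for covariate adjustment by Shpitser, VanderWeele and Robins [14] and Perković et al. [11], and Jung, Park and Lee [5] give a complete criterion for sequential adjustment. The closest work to ours is that of Freni, Henckel and Weichwald [3]. Building on Wu and Robeva [16], they give necessary and sufficient conditions for the one-stage front door formula. They also show that this formula is correct in general once it is correct in linear Gaussian models, which partly answers a question raised in [2]. They leave other formulas open.

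We obtain both conclusions for any number of stages and any mixture of assigned and natural values (Theorem 2). For the formula of Kuroki and Miyakawa, the criterion becomes a parity condition on walks (Corollary 1). We then find all correct choices for a given ordered list of variables (Theorem 3), and show that the problem becomes NP-complete if the list, including the order of the treatments, must also be chosen (Theorem 4). These results concern formulas: an effect may be identifiable although no formula of our class is correct.

## 2. Causal effects and front door formulas: Review

### 2.1. Causal diagram and causal effect

Let $G=(V,E)$ be a directed acyclic graph whose vertices include the unobserved variables. Let $X$ (the treatments) and $Y$ (the outcomes) be disjoint nonempty sets of observed vertices. Graph terminology is collected in the Appendix.

DEFINITION 1. (*Model and causal effect*)

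A model of $G$ gives each vertex $v$ a $\sigma$-finite sample space and a conditional density $f_v=f(v\mid pa(v))$. The joint density is $\prod_v f_v$. Fix assigned values $x=(x_t)_{t\in X}$. For a function $g$ and $S\subseteq X$, let $g[S]$ be the result of substituting $x_t$ for the argument $t$, for every $t\in S$. The causal effect is

$$f(y\mid\check x)=\int\prod_{v\notin X}f_v[X]\;d\bigl(V\setminus(X\cup Y)\bigr).\tag{2.1}$$

□

The *linear Gaussian model* with coefficients $\lambda\in\mathbb R^E$ is given by $v=\sum_{u\in pa(v)}\lambda_{uv}u+\eta_v$, where the $\eta_v$ are independent standard normal variables.

### 2.2. The extended front door formula

Let $X=X_1\cup\dots\cup X_n$, and write $\bar x_i=(x_1,\dots,x_i)$. The extended front door formula with mediators $Z_1,\dots,Z_n$ is

$$\int\prod_{i=1}^n f(z_i\mid\bar z_{i-1},\bar x_i)\int f(y\mid\bar x'_n,\bar z_n)\prod_{i=1}^n f(x'_i\mid\bar x'_{i-1},\bar z_{i-1})\,d\bar x'_n\,d\bar z_n.\tag{2.2}$$

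THEOREM 1. (*Kuroki and Miyakawa [6, Theorem 6]*)

Let the joint density be positive, and let each $X_i$ be an ancestor of $Y$ and of the later treatments. Then (2.2) equals $f(y\mid\check x)$ if the following hold.

1. $Z_i$ descends from neither $X_{i+1}$ nor $Z_{i+1}$.
2. The treatments are admissible relative to $(Z_1,\dots,Z_n,Y)$ in the sense of [6, Definition 7]. In particular, once the arrows into $Z_{i+1},\dots,Z_n$ are deleted, $\bar X_i\cup\bar Z_{i-1}$ blocks all back door paths from $Z_i$ to $Y$.
3. Each directed path from $X_i$ to $Y$ meets a mediator or a later treatment.
4. For $j\le i$, once the arrows into $X_{j+1},\dots,X_i$ are deleted, $\bar Z_{i-1}\cup(\bar X_i\setminus X_j)$ blocks all back door paths from $X_j$ to $Z_i$. □

The case $n=1$ of (2.2) is the formula characterized in [3, Theorem 4.10]. Neither that result nor Theorem 1 is used in our proofs.

## 3. A complete criterion for joint interventions

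### 3.1. Door formulas and the criterion

DEFINITION 2. (*Door formula*)

A *list* is a sequence $W_1,\dots,W_m$ of disjoint sets of observed vertices whose union $W$ contains $X\cup Y$. Put $C_j=W_1\cup\dots\cup W_j$ and $C_0=\emptyset$. A *pattern* is a sequence of sets $S_j\subseteq X\cap C_{j-1}$, $1\le j\le m$. The corresponding door formula is

$$F(y\mid x)=\int\prod_{j=1}^m f(w_j\mid c_{j-1})[S_j]\;d(W\setminus Y).\tag{3.1}$$

It is *valid* if $F(y\mid x)=f(y\mid\check x)$ for almost all $(x,y)$, in every model of $G$ in which $W$ has a strictly positive density. □

Formula (3.1) is a marginal of an edge g-formula of Shpitser and Tchetgen Tchetgen [13], written for a complete graph. They showed that certain outputs of the general identification algorithm are marginals of edge g-formulas.

The class contains (2.2), as shown in Section 3.4. It contains the sequential back door formula, for which the treatments form blocks of their own and $S_j=X\cap C_{j-1}$. It also contains the mixed door expressions in the proof of [6, Theorem 7]. There a back door treatment is assigned in all later factors, and a front door treatment only in the factor of its mediator.

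The *rank* $r(v)$ is $j$ if $v\in W_j$, and $\infty$ if $v\notin W$. Put $\sigma_t(j)=1$ if $t\in S_j$, and $\sigma_t(j)=0$ otherwise. Thus

$$\sigma_t(j)=0\quad\text{for } j\le r(t).\tag{3.2}$$

For a walk $\pi$, define

- $a(\pi)$, the largest rank among its start and its colliders;
- $b(\pi)$, the smallest rank among its non-colliders and its end.

We call $\pi$ *active* if $a(\pi)<b(\pi)$.

A walk from a treatment to an outcome is a *causal path* if it is directed and meets $X$ only at its start. It is *biasing* if it is not directed and its terminal segment, that is, its longest directed final part, contains no treatment.

DEFINITION 3. (*Walk criterion*)

For every $t\in X$:

1. $\sigma_t(b(\pi))=1$ for every causal path $\pi$ from $t$.
2. $\sigma_t(a(\pi))=\sigma_t(b(\pi))$ for every active biasing walk $\pi$ from $t$. □

There may be infinitely many walks, so we also give a finite form. Let $A_j$ consist of $C_j$ and its ancestors. Let $e(v)$ be the smallest rank among $v$ and its descendants, so that $v\in A_j$ exactly when $e(v)\le j$. Let $D_j$ be the set of vertices having a directed path to $Y$, possibly of length zero, with no vertex in $X\cup C_j$.

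Let $G_j$ be the subgraph induced by $A_j$, with all arrows out of $C_j$ deleted. Its connected components are the *cells* of level $j$. They correspond to the c-components of Tian and Pearl [15] for the margin $C_j$. For a cell $K$ of level $j$, put

$$\partial K=(K\cup pa(K))\cap C_j,\qquad \alpha(K)=\max\{r(v):v\in\partial K\}.$$

The cell is *live* if it meets $D_j$. A cell $K$ of level $j-1$ *survives* if it is also a cell of level $j$ and $K\cap W_j=\emptyset$. The other cells of level $j$ are *new*.

DEFINITION 4. (*Cell criterion*)

1. $\sigma_t(e(v))=1$ for every arrow $t\to v$ with $t\in X$ and $v\in D_0$.
2. If $1\le j\le m$ and a live cell $K$ of level $j-1$ does not survive, then $\sigma_t(\alpha(K))=\sigma_t(j)$ for all $t\in X\cap\partial K$. □

THEOREM 2.

For any directed acyclic graph $G$ and any door formula $F$, the following are equivalent.

(i) $F$ is valid.

(ii) For all $\lambda$ in some set of positive Lebesgue measure, $F(\cdot\mid x)$ and $f(\cdot\mid\check x)$ have the same mean for every $x$ in the linear Gaussian model.

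(iii) The walk criterion holds.

(iv) The cell criterion holds. □

Both means are linear in $x$, so (i) implies (ii). Section 3.2 proves (ii) ⇒ (iii), and Section 3.3 proves (iii) ⇒ (iv) ⇒ (i).

### 3.2. Necessity

Linear Gaussian counterexamples are also used in [3] and [11]. Here we compute the error of the formula as a power series in $\lambda$.

Let $\lambda^\pi$ be the product of the coefficients along a walk $\pi$, with multiplicity. Put $\omega(\pi)=(-1)^c\lambda^\pi$, where $c$ is the number of collider visits. There are at most $|V|^k$ walks of length $k$ from a given vertex, so the series below converge absolutely for small $\lambda$. The first lemma is a walk expansion of a familiar kind; compare [7] and [17].

LEMMA 1.

Let $t\in C\subseteq V$ and $v\notin C$. For small $\lambda$, the coefficient of $t$ in $\mathbb E(v\mid C)$ is the sum of $\omega(\pi)$ over the walks from $t$ to $v$ whose colliders lie in $C$ and whose non-colliders lie outside $C$. □

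PROOF. Let $\Lambda_{vu}=\lambda_{uv}$. The inverse covariance matrix of $V$ is $(I-\Lambda)^\top(I-\Lambda)=I-N$, where $N=\Lambda+\Lambda^\top-\Lambda^\top\Lambda$. With $U=V\setminus C$, the required coefficient is the $v$th entry of

$$(I-N_{UU})^{-1}N_{Ut}=\sum_{k\ge0}(N_{UU})^kN_{Ut}.$$

A term of this expansion is a walk from $t$ to $v$, cut at vertices of $U$ into pieces. Each piece is either a single step, with sign $+$, or a double step $u\to c\leftarrow u'$, with sign $-$.

Fix the walk. Every non-collider must be a cut point, and so must lie in $U$. Every collider is either a cut point or the middle of a double step. These choices are independent, because two colliders are never consecutive. A collider therefore contributes the factor $1-1=0$ if it lies in $U$, and $-1$ if it lies in $C$. Q.E.D.

PROOF OF (ii) ⇒ (iii). For $w\in W_j$, write $\mathbb E(w\mid C_{j-1})=\sum_uB_{wu}u$, where $B_{wu}=0$ unless $u\in C_{j-1}$. Define

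$$M=(I-B)^{-1},\qquad B^S_{wt}=\sigma_t(r(w))B_{wt}\quad(t\in X),\qquad R=MB^S.$$

The integrand of (3.1) is a Gaussian density on $W$. Its mean $\mu$ is the unique solution of the block recursion

$$\mu=B\mu+B^S(x-\mu_X).$$

The true mean of an outcome $y$ is $\sum_{s\in X}\tau_{ys}x_s$, where $\tau_{ys}$ is the sum of $\lambda^\pi$ over the causal paths from $s$ to $y$.

Fix $t\in X$, and choose $x_s=R_{st}+\mathbf 1(s=t)$. Then column $t$ of $R$ solves the recursion. At this $x$, the error in the mean of $y$ is

$$\Delta_{yt}=R_{yt}-\sum_{s\in X}\tau_{ys}R_{st}-\tau_{yt}.\tag{3.3}$$

This is a rational function of $\lambda$. By (ii) it vanishes on a set of positive measure, and hence identically.

We next expand $R$. For $v\in W$ and $j\ge r(t)$, let $\beta_j(v)$ be the coefficient of $t$ in $\mathbb E(v\mid C_j)$. The residuals $\varepsilon=(I-B)W$ satisfy

$$\mathbb E(v\mid C_j)-\mathbb E(v\mid C_{j-1})=\sum_{w\in W_j}M_{vw}\varepsilon_w.$$

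For $j>r(t)$, comparing coefficients of $t$ gives $\beta_{j-1}(v)-\beta_j(v)=\sum_{w\in W_j}M_{vw}B_{wt}$. Hence

$$R_{vt}=\sum_{j>r(t)}\sigma_t(j)\{\beta_{j-1}(v)-\beta_j(v)\}.$$

For $v\ne t$, Lemma 1 shows that $\beta_j(v)$ is the sum of $\omega(\pi)$ over the walks from $t$ to $v$ with $a(\pi)\le j<b(\pi)$; if $v\in C_j$, both are zero. Using (3.2), we obtain

$$R_{vt}=\sum_{\pi\text{ active, from }t\text{ to }v}\omega(\pi)\{\sigma_t(b(\pi))-\sigma_t(a(\pi))\}.\tag{3.4}$$

For $v=t$, both sides of (3.4) vanish.

Let $\pi$ be a causal path from $t$ to $y$. It is the only walk from $t$ to $y$ with monomial $\lambda^\pi$, and it contains no second treatment. By (3.2) and (3.4), the coefficient of $\lambda^\pi$ in (3.3) is therefore $\sigma_t(b(\pi))-1$, whether or not $\pi$ is active. This proves condition 1, for every treatment.

Now let $\pi$ be a walk from $t$ to $y$ which is neither causal nor biasing. Cut it at its last visit to a treatment $s$. This gives a walk $\pi_1$ of positive length from $t$ to $s$ and a causal path $\pi_2$ from $s$ to $y$, and every such pair arises exactly once. Condition 1 and (3.2) give $b(\pi_2)>r(s)\ge b(\pi_1)$. Hence

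$$a(\pi)=a(\pi_1),\qquad b(\pi)=b(\pi_1),\qquad \omega(\pi)=\omega(\pi_1)\lambda^{\pi_2}.$$

These walks thus contribute exactly $\sum_s\tau_{ys}R_{st}$ to $R_{yt}$, while the causal paths contribute $\tau_{yt}$. Therefore

$$\Delta_{yt}=\sum_{\pi\text{ active and biasing, from }t\text{ to }y}\omega(\pi)\{\sigma_t(b(\pi))-\sigma_t(a(\pi))\}.\tag{3.5}$$

It remains to exclude cancellation in (3.5). On an active walk, no vertex occurs both as a collider and as a non-collider. Interior visits to $t$ are colliders, and interior visits to $y$ are non-colliders. Any other vertex of the walk is a non-collider exactly when it is the tail of an arrow of the walk. The monomial $\lambda^\pi$ thus determines the role of each vertex. Since the two ends are fixed, it also determines the number of visits to each vertex. So it determines $a(\pi)$, $b(\pi)$ and the sign of $\omega(\pi)$.

Terms of (3.5) with the same monomial are consequently equal. Since $\Delta_{yt}\equiv0$, each term vanishes, which is condition 2. Q.E.D.

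### 3.3. Sufficiency

LEMMA 2.

(a) If $K$ is a cell of level $j$, then $pa(K)\setminus K\subseteq C_j$, and each vertex of $K$ has a directed path in $G_j$ to $K\cap C_j$.

(b) A surviving cell keeps $\partial K$ and $\alpha(K)$. A new cell of level $j$ has $\alpha(K)=j$.

(c) If a cell $K$ of level $j-1$ does not survive, some vertex of $K\setminus C_{j-1}$ starts a directed path, possibly of length zero, whose smallest rank is $j$. □

PROOF. (a) A parent outside $C_j$ is joined to its child in $G_j$. A directed path to $C_j$, stopped at its first vertex in $C_j$, lies in $G_j$.

(b) The first assertion follows from (a). Suppose that a cell $K$ of level $j$ has $\alpha(K)<j$. Then $K\cup pa(K)$ has no vertex of rank $j$, and $K\subseteq A_{j-1}$ by (a). Hence $G_{j-1}$ and $G_j$ have the same arrows meeting $K$, and $K$ is a survivor.

(c) This is clear if $K$ meets $W_j$. Otherwise $K$ is still connected in $G_j$, so some arrow of $G_j$ joins it to a vertex outside it. By (a), this arrow is $u\to v$ with $u\in K\setminus C_j$ and $v\in A_j\setminus K$. If $v$ were in $A_{j-1}$, it would belong to $K$. Hence $e(v)=j$, and we continue from $v$ to a vertex of rank $j$. Q.E.D.

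To insert a *detour* along $u_0\to\dots\to u_i$ into a walk means to replace one visit to $u_0$ by $u_0\to\dots\to u_i\leftarrow\dots\leftarrow u_0$.

LEMMA 3.

Assume the walk criterion. Let $\pi$ be a causal path or an active biasing walk from $t$. Let $u_0$ be a non-collider or the end of $\pi$, and let $u_0\to\dots\to u_l$ have smallest rank $j\le b(\pi)$. If $\pi$ is biasing, assume also that $a(\pi)\le j$. Then $\sigma_t(j)=\sigma_t(b(\pi))$. □

PROOF. Put $b_i=\min\{b(\pi),r(u_0),\dots,r(u_i)\}$, so that $b_0=b(\pi)$ and $b_l=j$. We show successively that $\sigma_t(b_i)=\sigma_t(b_{i-1})$. We may suppose that $b_i<b_{i-1}$, so that $r(u_i)=b_i$.

Inserting the detour to $u_i$ gives a walk $\pi_i$ which is not directed. Its terminal segment is a final part of that of $\pi$ and omits the start. So $\pi_i$ is biasing, and

$$a(\pi_i)=\max\{a(\pi),b_i\},\qquad b(\pi_i)=b_{i-1}.$$

If $\pi$ is biasing, then $a(\pi_i)=b_i$, and condition 2 applies. If $\pi$ is causal, then $\sigma_t(b_{i-1})=1$ by condition 1 and induction. Thus $a(\pi)=r(t)<b_{i-1}$, and $\pi_i$ is active. Condition 2 gives $\sigma_t(\max\{r(t),b_i\})=1$, and by (3.2) this maximum is $b_i$. Q.E.D.

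PROOF OF (iii) ⇒ (iv). An arrow $t\to v$ with $v\in D_0$ extends to a causal path $\pi$, and $e(v)\le b(\pi)$. Apply Lemma 3 to a directed path from $v$ to a vertex of rank $e(v)$. This gives $\sigma_t(e(v))=1$.

Now let $K$, $j$ and $t$ be as in condition 2 of Definition 4, and put $C=C_{j-1}$. Construct a walk $\pi$ in three steps.

1. Start at $t$, and if $t\notin K$, take an arrow from $t$ into $K$. Continue in $G_{j-1}$ through every vertex of $K$, and stop at some $u\in K\cap D_{j-1}$.
2. At every visit to $K\setminus C$ made in step 1, including the last, insert a detour in $G_{j-1}$ to $K\cap C$. This is possible by Lemma 2(a).
3. Append a directed path from $u$ to $Y$ inside $D_{j-1}$.

The path in step 3 is exactly the terminal segment, so $\pi$ is biasing. No arrow of $G_{j-1}$ leaves $C$, so every interior visit to $C$ is a collider. By steps 2 and 3, every other interior visit is a non-collider. Let $a_0$ be the largest rank in $\{t\}\cup(K\cap C)$. Then

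$$a(\pi)=a_0\le\alpha(K)<j\le b(\pi).$$

The walk criterion gives $\sigma_t(a_0)=\sigma_t(b(\pi))$. Since $\pi$ visits all of $K$, Lemmas 2(c) and 3 give $\sigma_t(b(\pi))=\sigma_t(j)$. If $a_0=\alpha(K)$, we are done.

Otherwise there is an arrow $w\to z$ with $w\notin K$, $z\in K$ and $r(w)=\alpha(K)>a_0$. Repeat the construction, but before step 2 replace one visit to $z$ by $z\leftarrow w\to z$. In the resulting biasing walk $\pi'$, the vertex $w$ is a non-collider, and the other interior visits are classified as before. Thus $a(\pi')=a_0$ and $b(\pi')=\alpha(K)$. Hence $\sigma_t(\alpha(K))=\sigma_t(a_0)=\sigma_t(j)$. Q.E.D.

PROOF OF (iv) ⇒ (i). For a cell $K$ of level $j$, put

$$Q_K=\int\prod_{v\in K}f_v\;d(K\setminus C_j),\qquad P_K=\frac{\prod_{v\in K}f_v}{Q_K}.$$

By Lemma 2(a), a variable of $K\setminus C_j$ occurs in no factor belonging to another cell. Since $A_j$ is ancestral, $f(c_j)=\prod_KQ_K$. Hence $0<Q_K<\infty$ almost everywhere.

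A substitution $[S]$ is composition with a coordinate projection from the space of natural and assigned values. It therefore preserves statements which hold almost everywhere, and we omit this qualification below. All integrands are nonnegative, so integrals may be interchanged. For any $S\subseteq X\cap C_j$, the function $P_K[S]$ is a probability density in the variables $K\setminus C_j$.

Put $D=D_0$ and $\Phi_j=\prod_{i\le j}f(w_i\mid c_{i-1})[S_i]$. On the variables $A_j\cup D$, define

$$g_j=\Phi_j\prod_{K\text{ of level }j}P_K[S_{\alpha(K)}]\prod_{v\in D\setminus A_j}f_v[X].\tag{3.6}$$

All parents of $D$ lie in $D\cup X$, so the $Y$-marginal of $g_0=\prod_{v\in D}f_v[X]$ is (2.1). Since $D\subseteq A_m$, the $Y$-marginal of $g_m$ is (3.1). It suffices to show that $g_{j-1}$ and $g_j$ have the same $Y$-marginal.

Let $\mathcal O$ be the set of cells of level $j-1$ which do not survive, and $\mathcal N$ the set of new cells of level $j$. Put $H=A_j\setminus A_{j-1}$. The cells in $\mathcal N$ partition the union of $H$ and the cells in $\mathcal O$. Survivors keep $Q_K$ and $P_K$, so $f(w_j\mid c_{j-1})=\prod_{\mathcal N}Q_K/\prod_{\mathcal O}Q_K$. Consequently

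$$f(w_j\mid c_{j-1})\prod_{K\in\mathcal N}P_K=\prod_{K\in\mathcal O}P_K\prod_{v\in H}f_v.$$

Apply $[S_j]$ to this identity and insert it in (3.6), using Lemma 2(b). We obtain

$$g_j=\Phi_{j-1}\prod_{K\text{ surviving}}P_K[S_{\alpha(K)}]\prod_{K\in\mathcal O}P_K[S_j]\prod_{v\in H}f_v[S_j]\prod_{v\in D\setminus A_j}f_v[X].$$

For $v\in H\cap D$, condition 1 of Definition 4 gives $f_v[S_j]=f_v[X]$. The variables of $H\setminus D$ are not outcomes, and they now occur only in the factors $f_v[S_j]$ with $v\in H\setminus D$. Integrating them out in reverse topological order removes these factors. What remains is $g_{j-1}$, with $P_K[S_j]$ in place of $P_K[S_{\alpha(K)}]$ for $K\in\mathcal O$.

If $K\in\mathcal O$ is live, these two functions coincide by condition 2.

Suppose that $K\in\mathcal O$ is not live. Then $K\setminus C_{j-1}$ contains no outcome, because $Y\setminus C_{j-1}\subseteq D_{j-1}$. Moreover $D\setminus A_{j-1}\subseteq D_{j-1}$, and all parents of $D_{j-1}$ lie in $D_{j-1}\cup C_{j-1}\cup X$. The treatments have been substituted in the factors $f_v[X]$, so the variables of $K\setminus C_{j-1}$ occur only in $P_K$. This factor integrates to one under either substitution.

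Thus the two $Y$-marginals agree, and Theorem 2 is proved. Q.E.D.

### 3.4. The complete extended front door criterion

COROLLARY 1.

Let $X_1,Z_1,\dots,X_n,Z_n,Y$ be disjoint observed sets in a directed acyclic graph, with ranks $1,\dots,2n+1$ in this order. Formula (2.2) is valid if and only if the following hold.

1. For every causal path $\pi$, the number $b(\pi)$ is even and exceeds the rank of the start of $\pi$.
2. For every active biasing walk $\pi$, the numbers $a(\pi)$ and $b(\pi)$ have the same parity. □

PROOF. Formula (2.2) is (3.1) with $S_{2i}=X_1\cup\dots\cup X_i$ and $S_j=\emptyset$ for odd $j$. For $j\ge r(t)$, we have $\sigma_t(j)=1$ exactly when $j$ is even. Apply Theorem 2. Q.E.D.

The same proof applies when baseline or time-varying covariates are added to the odd blocks. For $n=1$, Corollary 1 gives another form of the conditions of [3].

In examples, the following observation makes the walks easy to enumerate.

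LEMMA 4.

Suppose that the only unlisted vertices are the common parents denoted by $\leftrightarrow$, and that no listed vertex has a descendant of smaller rank. Then an active biasing walk consists of at most one initial arrow out of its start, then one or more steps $\leftrightarrow$ joined at colliders, and then a directed path, possibly of length zero. A step $\leftrightarrow$ may return to the vertex it left. □

PROOF. Consider a non-collider preceding the terminal segment, or the first vertex of that segment. It is an ancestor of a collider or of the start. If it were listed, its rank would be at most $a(\pi)$, which contradicts $a(\pi)<b(\pi)$. Q.E.D.

Returning steps change neither $a$ nor $b$, so we ignore them. Now consider Figure 2, with $Z_2=\{L,M\}$.

$$X_1\to Z_1\to X_2\to M\to Y,\quad Z_1\to Y,\quad L\to M,\quad X_1\leftrightarrow Y,\quad X_2\leftrightarrow Y,\quad L\leftrightarrow Y$$

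Figure 2. A two-stage variant of a configuration in [16]

The causal paths are $X_1\to Z_1\to Y$ and $X_2\to M\to Y$, with $b=2$ and $b=4$. The active biasing walks are $X_1\leftrightarrow Y$ and $X_2\leftrightarrow Y$, with $(a,b)=(1,5)$ and $(3,5)$. Hence (2.2) is valid.

No choice of mediators satisfies Theorem 1. Indeed, $M$ must be a mediator, and then either $M\leftarrow L\leftrightarrow Y$ or $L\leftrightarrow Y$ violates its condition 2. No one-stage front door formula for $\{X_1,X_2\}$ is valid either. There $Z_1$ must be a mediator, and $X_2\leftarrow Z_1\to Y$ has $(a,b)=(1,2)$.

## 4. Construction of valid door formulas

### 4.1. Choice of the pattern

THEOREM 3.

Given $G$, $X$, $Y$ and a list of $m$ blocks, one can compute in time $O(m(|V|+|E|))$ a partition of $X\times\{1,\dots,m\}$, with some classes marked $0$ or $1$, having the following property. A pattern is valid if and only if $(t,j)\mapsto\sigma_t(j)$ is constant on each class and agrees with all marks.

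Thus no pattern is valid if some class bears both marks. Otherwise exactly $2^d$ patterns are valid, where $d$ is the number of unmarked classes. □

PROOF. Join $(t,\alpha(K))$ to $(t,j)$ for each instance of condition 2 of Definition 4, and take connected components. Mark with $0$ the classes containing a pair $(t,j)$ with $j\le r(t)$. Mark with $1$ those containing a pair $(t,e(v))$ from condition 1. The stated property follows from Theorem 2.

At each level, graph searches find $A_j$, $D_j$, the cells and the survivors in linear time. Also $\sum_K|\partial K|\le|V|+|E|$ at each level. This gives the time bound. Q.E.D.

Return to Figure 1, with the list $X_1,Z_1,X_2,Z_2,Y$. The causal paths force $X_1\in S_2$, $X_1\in S_5$ and $X_2\in S_4$. By Lemma 4, the active biasing walks are $X_1\leftrightarrow Z_2\to Y$ and $X_2\leftrightarrow Y$. They force $X_1\notin S_4$ and $X_2\notin S_5$. Only $S_3$ is free, so exactly two patterns are valid. One of them gives

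$$\begin{aligned}f(y\mid\check x_1,\check x_2)=\int& f(x_1')\,f(z_1\mid x_1)\,f(x_2'\mid x_1,z_1)\,f(z_2\mid x_1',z_1,x_2)\\&\times f(y\mid x_1,z_1,x_2',z_2)\,dx_1'\,dx_2'\,dz_1\,dz_2.\end{aligned}\tag{4.1}$$

The last two factors read the two treatments in opposite ways. The mixed door criterion of [6] does not apply here. Its front door alternative for $X_1$ fails because of $X_1\to Y$, and its back door alternative fails because of $X_1\leftrightarrow Z_2\to Y$.

### 4.2. Choice of the list

For the one-stage formula, suitable mediators can be found in linear time [3, Theorem 4.13]. We do not settle the corresponding selection problem for (2.2) with a prescribed order of treatments. For general door formulas in which the order is free, the problem is hard.

THEOREM 4.

Given $G$, its observed vertices, $X$ and $Y$, it is NP-complete to decide whether some list and pattern give a valid door formula. This holds even if $Y$ is a single vertex. □

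LEMMA 5.

Assume the walk criterion, and let $\pi$ be a biasing walk from $t$. Let $a^*$ be the maximum of $r(t)$ and of $e(c)$ over the colliders $c$ of $\pi$. If $a^*\le b(\pi)$, then $\sigma_t(a^*)=\sigma_t(b(\pi))$. □

PROOF. We may assume that $a^*<b(\pi)$. From each collider $c$, fix a directed path to a vertex of rank $e(c)$. For $a^*\le j<b(\pi)$, form $\pi_j$ by inserting at each collider a detour along this path, as far as its first vertex of rank at most $j$. Then $\pi_j$ is biasing, and $a(\pi_j)\le j<b(\pi_j)\le b(\pi)$.

Call $j$ good if $a(\pi_j)=j$. The number $a^*$ is good. If $j$ is good and $j'=b(\pi_j)$, then $\sigma_t(j)=\sigma_t(j')$. If moreover $j'<b(\pi)$, then on one of the fixed paths the first vertex of rank at most $j'$ has rank exactly $j'$, so $j'$ is good. Iterating, we reach $b(\pi)$. Q.E.D.

PROOF OF THEOREM 4. Empty blocks may be dropped, so the problem is in NP by Theorem 3.

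We reduce from the betweenness problem, which is NP-complete (Opatrny [8]). Its input is a finite set $J$ and a family of triples $(p,q,s)$ of distinct elements. It asks for a linear order of $J$ in which $q$ lies between $p$ and $s$, for every triple.

Make every element of $J$ a treatment, and take one outcome $Y$. For each triple, add fresh treatments $t,t'$ and fresh observed non-treatments $p^*,q^*,s^*,h,k,l$, joined as follows:

$$p^*\to p,\quad q^*\to q,\quad s^*\to s,\quad q\to t\to h\to Y,\quad t'\to k\to Y,\quad s\to k,\quad p\to l\to Y,$$

$$t\leftrightarrow p^*\leftrightarrow s^*\leftrightarrow h,\qquad l\leftrightarrow t'\leftrightarrow q^*\leftrightarrow k.$$

*Suppose that a valid formula exists.* The causal paths give $\sigma_t(e(h))=\sigma_{t'}(e(k))=1$. Hence $r(t)<e(h)$ and $r(t')<e(k)$. We exclude two cases.

Case 1: $e(q)\ge\max\{e(p),e(s)\}$. Then $e(p^*)$ and $e(s^*)$ are at most $e(q)\le r(t)$. Lemma 5 for $t\leftrightarrow p^*\leftrightarrow s^*\leftrightarrow h\to Y$ gives $\sigma_t(e(h))=\sigma_t(r(t))=0$, a contradiction.

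Case 2: $e(q)\le\min\{e(p),e(s)\}$. Then $e(q^*)\le\min\{e(k),e(l)\}$. Put $a^*=\max\{r(t'),e(q^*)\}$. Lemma 5 for $t'\leftrightarrow q^*\leftrightarrow k\to Y$ gives $\sigma_{t'}(a^*)=1$. Hence $r(t')<a^*=e(q^*)\le e(l)$. Lemma 5 for $t'\leftrightarrow q^*\leftrightarrow t'\leftrightarrow l\to Y$ now gives $\sigma_{t'}(e(l))=1$. For $t'\leftrightarrow l\to Y$ it gives $\sigma_{t'}(e(l))=0$, a contradiction.

Thus $e(q)$ lies strictly between $e(p)$ and $e(s)$. Ordering $J$ by $e$, with ties broken arbitrarily, solves the instance.

*Suppose that a betweenness order exists.* List all observed vertices singly, beginning with the vertices $t'$ and ending with $Y$. In between, for each $i\in J$ in order, list

1. the starred parents of $i$, and then $i$;
2. each child $t$ of $i$, followed by its $h$;
3. the children of $i$ of types $k$ and $l$.

This order is topological, so Lemma 4 applies. We choose $\sigma$ for each kind of treatment.

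For $i\in J$, an active biasing walk begins with an arrow to a collider, so $a>r(i)$. Put $\sigma_i(j)=1$ for all $j>r(i)$.

An active biasing walk from $t$ would end with $h\to Y$. It could not have $h$ as a collider, so it would have both $p^*$ and $s^*$ as colliders. One of these is listed after $h$, so there is no such walk. Put $\sigma_t(j)=1$ only for $j=r(h)$.

For $t'$ there are two possibilities.

- If $p<q<s$, the order is $t',l,q^*,k$. The active biasing walks have $(a,b)=(r(t'),r(l))$ or $(r(q^*),r(k))$. Put $\sigma_{t'}(j)=1$ only for $j=r(q^*)$ and $j=r(k)$.
- If $s<q<p$, the order is $t',k,q^*,l$. No active biasing walk ends with $k\to Y$, since it would have $q^*$ as a collider. One which visits $k$ and ends with $l\to Y$ also visits $q^*$. So $(a,b)=(r(t'),r(l))$ or $(r(q^*),r(l))$. Put $\sigma_{t'}(j)=1$ only for $j=r(k)$.

Both conditions of the walk criterion hold for every treatment, so the formula is valid by Theorem 2. Q.E.D.

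## Appendix

[Walks in a directed acyclic graph]

The arrow $u\to v$ has tail $u$, and $u$ is then a parent of $v$. We write $pa(K)$ for the set of all parents of vertices of $K$. A set is ancestral if it contains the parents of its members.

A walk is a sequence $v_0,\dots,v_k$ in which consecutive vertices are joined by an arrow in either direction. Its start is $v_0$, its end is $v_k$, and its length is $k$. Vertices and arrows may be repeated, and a step may be retraced immediately.

An interior visit $v_i$, $0<i<k$, is a collider if $v_{i-1}\to v_i\leftarrow v_{i+1}$, and a non-collider otherwise. The start and the end are neither.

A walk $v_0\to\dots\to v_k$ is directed. By acyclicity its vertices are distinct, so it is a directed path. If $k\ge1$, then $v_0$ is an ancestor of $v_k$, and $v_k$ is a descendant of $v_0$.

The terminal segment of a walk is its longest final part of the form $v_i\to\dots\to v_k$, including $v_i$. It consists of $v_k$ alone if the last step is $v_{k-1}\leftarrow v_k$.
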